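# The Price of Compression for Local Search in Low Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in rank-$r$ p.s.d. matrix sensing with $r\ge2$, spurious local minima cannot be designed away once the data admit no exact fit. For *every* operator with a small restricted isometry constant and $m\le n^2/32$ measurements, some data produce a local minimum that is suboptimal by a factor $1+c\sqrt{n/m}$. Gaussian measurements match this rate for fixed $r$. Up to constants, the worst suboptimality of an operator equals its restricted isometry constant relative to an explicit family of "trace ratio" forms. Outside this family, arbitrarily small noise creates spurious local minima around every signal of rank less than $r$.

## 1 Introduction

Matrix sensing seeks a low rank p.s.d. matrix that explains linear measurements $y\in\mathbb R^m$. Given a linear operator $\mathcal A$ from the symmetric $n\times n$ matrices to $\mathbb R^m$, the usual method is local search on

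$$\underset{U\in\mathbb R^{n\times r}}{\text{minimize}}\quad f(U)=\|\mathcal A(UU^\top)-y\|^2. \tag{1}$$

Bhojanapalli, Neyshabur and Srebro [1] proved that under the restricted isometry property (RIP), all local minima of (1) are global when $y=\mathcal A(X^*)$ with $X^*\succeq0$ of rank at most $r$. For noisy or approximately low rank signals they conclude only that local minima lie near $X^*$, and they remark that noise might split the optimum into several local minima. They also compare (1) with PCA, where $\mathcal A$ is the identity and no data produce a spurious local minimum.

Later work determined how bad the *worst* operator with a given RIP constant can be. We ask about the *best* one. Can compressive measurements keep the guarantee of PCA? If not, how close can $m$ measurements come, and which property of the operator decides this?

In this paper we answer these questions for $r\ge 2$. The deciding property is the distance of $\|\mathcal A(X)\|^2$ from a family of forms that depends on $r$. The family contains PCA and also the trace ratio problem of discriminant analysis. Every member needs at least $\binom{n+1}2-1$ measurements.

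**Related Work.** The guarantee of [1] was simplified in [2] and sharpened to $\delta_{2r}<1/2$ in [3, 4]. Sharp recovery guarantees with noise and regularization appear in [5]. The lower bounds in these works construct one bad operator, whereas ours apply to every operator. Our upper bound is the easy direction, and its argument is close to that of Ha, Liu and Barber [6].

PCA has no spurious local minima [7], while weighted low rank approximation can have them [8]. Closest to our question, Trager, Kohn and Bruna [9] show by example that a generic change of inner product destroys this property. Arjevani et al. [10] prove an Eckart–Young theorem for the Gaussian norm $2\|X\|_F^2+(\operatorname{tr}X)^2$, and find many more critical points for other norms. These works do not classify the good norms or bound the suboptimality. That the trace ratio problem has no spurious local optima is due to Shen, Diepold and Hüper [11]. We borrow the idea of examining third derivatives at a degenerate minimum from the theory of taut submanifolds [12].

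**Notation.** $\mathbb S^n$ is the space of symmetric matrices, of dimension $N=\binom{n+1}2$. Its subset $\mathcal P$ consists of the p.s.d. matrices of rank at most $r$, and we also view $f$ as a function on $\mathcal P$. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. For vectors we write
$$uv=\tfrac12(uv^\top+vu^\top),\qquad u^2=uu^\top .$$
For a subspace $E$, $P_E$ is the orthogonal projector and $\mathbb S(E)$ is the space of symmetric matrices with range in $E$. We put $T_E=\operatorname{span}\{ew:e\in E,\ w\in\mathbb R^n\}$; its elements have rank at most $2\dim E$. A quadratic form and its bilinear form share a symbol.

## 2 Formulation and Assumptions

Let $Q(X)=\|\mathcal A(X)\|^2$ and $\mathcal Q=\mathcal A^*\mathcal A$. The RIP constant $\delta_k$ is the least $\delta$ such that $|Q(X)-\|X\|_F^2|\le\delta\|X\|_F^2$ for all $X\in\mathbb S^n$ of rank at most $k$.

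**Definition 2.1 (Locality gap).** $\rho(\mathcal A)$ is the least $\rho\in[0,\infty]$ such that $f(U)\le(1+\rho)\min f$ for every $y$ and every local minimum $U$ of (1).

**Definition 2.2 (Trace ratio forms).** For $B\succ0$ and $C\in\mathbb S^n$, let
$$Q_{B,C}(X)=\operatorname{tr}(BXBX)+\tfrac1r\left(\langle C,X\rangle^2-\langle B,X\rangle^2\right).$$
The *relative RIP constant* $\eta(\mathcal A)$ is the infimum of the $\eta\ge0$ for which some $B,C$ satisfy
$$(1-\eta)Q_{B,C}(X)\le Q(X)\le(1+\eta)Q_{B,C}(X)\quad\text{whenever }\operatorname{rank}X\le2r. \tag{2}$$

Since $Q_{I,I}=\|\cdot\|_F^2$, we have $\eta\le\delta_{2r}$. Both $\rho$ and $\eta$ are invariant under congruences $X\mapsto MXM^\top$ with $M$ invertible.

Put $q(X)=\|X\|_F^2-\frac1r(\operatorname{tr}X)^2$, so that $Q_{I,C}=q+\frac1r\langle C,\cdot\rangle^2$. The form $q$ vanishes on multiples of a rank-$r$ projector $P$. Minimizing $Q_{I,C}(X)-2\langle Y,X\rangle$ over these multiples gives $-r(\langle Y,P\rangle/\langle C,P\rangle)^2$, which explains the name.

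## 3 Main Results

Our first result bounds the locality gap of every design from below.

**Theorem 3.1 (Price of compression).** *There is an absolute constant $c>0$ such that if $2\le r\le n/2$, $m\le n^2/32$ and $\delta_{2r}\le c$, then*
$$\rho(\mathcal A)\ge c\sqrt{n/m}.$$

The next result determines the gap of each individual operator.

**Theorem 3.2 (The gap is a restricted isometry constant).** *For each $r\ge2$ there is $c_r>0$ such that if $n\ge r+2$ and $\delta_{2r}\le c_r$, then*
$$c_r\,\eta(\mathcal A)\le\rho(\mathcal A)\le15\,\eta(\mathcal A).$$
*The upper bound needs only $\delta_{2r}<1/10$.*

Normalized Gaussian measurements have $\delta_{2r}=O(\sqrt{nr/m})$ with high probability [13]. Hence for fixed $r\geq 2$, and $m$ between a large multiple of $n$ and $n^2/32$, the best gap among operators with $\delta_{2r}\le c$ is $\Theta(\sqrt{n/m})$.

The operators with no gap can be classified without any smallness assumption. Moreover, the behavior near a single signal decides the matter.

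**Theorem 3.3 (Exact case).** *Let $2\le r\le n-2$, and suppose $\ker\mathcal A$ contains no nonzero matrix of rank at most $2r+4$. Exactly one of the following holds.*

1. *$Q=Q_{B,C}$ for some $B\succ0$ and $C$. In this case, for every $y$, every second order critical point of (1) is a global minimum.*
2. *For every $X^*\succeq0$ of rank less than $r$, every neighborhood of $\mathcal A(X^*)$ contains a nonempty open set of data $y$ for which (1) has a spurious local minimum.*

Since $q$ is positive definite on traceless matrices, the first case forces $m\ge N-1$. With fewer measurements, i.i.d. Gaussian noise of any positive variance creates spurious local minima with positive probability.

**RIP Requirement.** The hypothesis of Theorem 3.3 holds whenever $\delta_{2r}<1/3$, so it covers the operators in all the theorems of [1]. Indeed $2r+4\le4r$ and $\delta_{4r}\le3\delta_{2r}$. For the latter, split $X$ into spectral blocks $X_1,\dots,X_4$ of rank at most $r$. The deviations on $X_1+X_2$ and $X_3+X_4$ total at most $\delta_{2r}\|X\|_F^2$, and by polarization the cross terms total at most twice that.

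**Extension to Approximate Low Rank.** The lower bounds in Theorems 3.1 and 3.2 need no noise. The proofs produce data $y=\mathcal A(X^*)$ with $X^*\succeq0$ of rank $r+2$. In Theorem 3.1, $X^*$ can be taken arbitrarily close to any given p.s.d. matrix of rank $r-2$.

## 4 Proof for the Nearly Isometric Case

In this section we prove Theorems 3.1 and 3.2. Theorem 3.3 is proved in Appendix A.

### 4.1 First and second order optimality

**Lemma 4.1.** *Suppose (2) holds with $\eta<1/3$, and $Q$ is positive on $\mathcal P\setminus\{0\}$. Then every second order critical point $U$ satisfies*
$$f(U)\le\Big(\frac{1+\eta}{1-3\eta}\Big)^2\min f .$$

*Proof.* By congruence we may take $B=I$. Let $X=UU^\top$ and $S=\mathcal A^*(y-\mathcal A X)$. The optimality conditions are $SU=0$ and
$$2\langle S,WW^\top\rangle\le Q(UW^\top+WU^\top)\quad\text{for all }W.$$
For $X'\in\mathcal P$ we have $f(X)-f(X')=2\langle S,X'\rangle-Q(X'-X)$. If $Ua=0$ for some $a\ne0$, the choices $W=va^\top$ give $S\preceq0$, so $X$ is optimal.

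Otherwise let $F$ be the range of $X$, and let $\sigma$ be its least positive eigenvalue. Write $Ua=\sqrt\sigma u$ with unit vectors $a,u$. For a unit vector $v\perp F$ take $W=\sigma^{-1/2}va^\top+\frac\lambda2U(U^\top U)^{-1}$. Then $UW^\top+WU^\top=2uv+\lambda P_F$, on which $q$ equals $2$. Since $\langle C,P_F\rangle^2=rQ_{I,C}(P_F)>0$, we can choose $\lambda$ to make this matrix orthogonal to $C$. This gives $S\preceq(1+\eta)\sigma P_{F^\perp}$.

Write $X=\sigma P_F+D$ with $D\in\mathcal P$. Since $q(M,P_F)=-\langle M,P_{F^\perp}\rangle$ for all $M$,
$$q(X'-X)=q(X'-D)+2\sigma\langle P_{F^\perp},X'\rangle .$$
The matrix $X'-D$ has at most $r$ eigenvalues of each sign, so $q(X'-D)\ge0$. Therefore
$$2\langle S,X'\rangle\le(1+\eta)\,q(X'-X)\le\tfrac{1+\eta}{1-\eta}\,Q(X'-X).$$
It follows that $f(X)-f(X')\le\frac{2\eta}{1-\eta}\big(\sqrt{f(X)}+\sqrt{f(X')}\big)^2$, which rearranges to the claim. ∎

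### 4.2 Constructing a spurious local minimum

Constants in $O(\cdot)$ may depend on $r$, but never on $n$ or $m$. For a quadratic form $\Delta$ on $\mathbb S^n$, define
$$\|\Delta\|=\max_{\operatorname{rank}X\le2r,\ \|X\|_F=1}|\Delta(X)|,\qquad \omega(\Delta)=\max_{a_1,\dots,a_4\text{ orthonormal}}|\Delta(a_1a_2,a_3a_4)|.$$
Polarization gives $|\Delta(a^2,b^2)|\le\|\Delta\|$ for unit vectors $a,b$, and hence
$$|\Delta(X,X')|\le\|\Delta\|\,\|X\|_*\|X'\|_*. \tag{3}$$

We will take $\Delta$ to be the difference between $Q$ and a trace ratio form. If $\omega(\Delta)$ is small compared with $\|\Delta\|$, we find a closer trace ratio form. If not, we find a spurious local minimum. The next two lemmas serve these two cases, and are proved in Appendix B.

**Lemma 4.2.** *Let $n\ge4$ and $L_{H,H'}(X)=\operatorname{tr}(HX^2)+\langle H',X\rangle\operatorname{tr}X$. For every $\Delta$ there are $H,H'\in\mathbb S^n$ with*
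$$\|\Delta-L_{H,H'}\|=O(\omega(\Delta)),\qquad\|H\|_2+\|H'\|_2=O(\|\Delta\|).$$

**Lemma 4.3.** *Let $r\ge 2$, and let $\Delta$ be a form on $\mathbb S^{r+2}$ with $\omega(\Delta)>0$. For some $D\in\mathbb S^{r+2}$, the function $\Delta(P)-2\langle D,P\rangle$ on rank-$r$ projectors has a strict local minimum that is not global.*

Call a compact set $\mathcal K\subset\mathcal P$ a *trap of depth $\gamma$* if $\min_{\mathcal K}f>(1+\gamma)\min_{\mathcal P} f$ and all minimizers over $\mathcal K$ are interior to $\mathcal K$ in $\mathcal P$. Any factor of such a minimizer is a local minimum of (1), so a trap gives $\rho\ge\gamma$.

**Lemma 4.4.** *For every $\epsilon>0$ there are $\tau,c>0$, depending only on $\epsilon$ and $r$, with the following property. Let $\Delta=Q-Q_{I,C}$ and $d=\|\Delta\|$. Suppose $\|C-I\|_2\le\tau$, $0<d\le\tau$ and $\omega(\Delta)\ge\epsilon d$. Then for some $X^*\succeq0$ of rank $r+2$, the data $y=\mathcal A(X^*)$ have a trap of depth $cd$.*

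*Proof.* Constants in this proof may also depend on $\epsilon$. Choose a subspace $G$ of dimension $r+2$ containing four vectors that attain $\omega(\Delta)$. Let $\mathcal G$ be the set of rank-$r$ projectors with range in $G$.

Apply Lemma 4.3 to $\Delta/d$ on $\mathbb S(G)$. We obtain $D\in\mathbb S(G)$, points $P_1,P_2\in\mathcal G$ and numbers $a,c_0\in(0,1)$ such that $g=\Delta/d-2\langle D,\cdot\rangle$ satisfies, for $P\in\mathcal G$,
$$\begin{aligned}g(P)&>g(P_1)+c_0&&\text{if } a\le\|P-P_1\|_F\le3a,\\ g(P)&>g(P_2)+c_0&&\text{if }\|P-P_1\|_F\le3a.\end{aligned} \tag{4}$$
These conditions are open in $\Delta/d$, and the forms on $\mathbb S^{r+2}$ with norm at most $1$ and $\omega\ge\epsilon$ are a compact set. So we may assume that $\|D\|_F$, $1/a$ and $1/c_0$ are $O(1)$. By (3), $g$ is bounded and Lipschitz on bounded subsets of $\mathcal P$, uniformly in $n$.

*The data.* Let $\Pi$ be the orthogonal projection onto $T_G$. For $Z\in T_G$ with $\|Z-P_G\|_F\le1/2$, let $X(Z)$ be $Z$ with its $G^\perp$ block replaced by $Z_{21}Z_{11}^{-1}Z_{12}$. This matrix is p.s.d. of rank $r+2$.

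By (3), $\|\mathcal QX-X\|_2=O(\tau)\|X\|_*$ for all $X$. Hence the continuous map
$$Z\mapsto\Pi\big(C+dD+X(Z)-\mathcal QX(Z)\big)$$
takes values within Frobenius distance $O(\tau)$ of $\Pi I=P_G$. By Brouwer's theorem it has a fixed point $Z$. Put $X^*=X(Z)$ and $y=\mathcal A(X^*)$.

The matrix $M=C+dD-\mathcal QX^*$ satisfies $\Pi M=0$ and $\|M-P_{G^\perp}\|_2=O(\tau)$. Thus $MG=0$ and $M\succeq\frac12P_{G^\perp}$. Expanding $f$ gives
$$f(X)=\|y\|^2-r+\Psi(X)+d\,g(X),\qquad \Psi(X)=q(X)+\tfrac1r(\langle C,X\rangle-r)^2+2\langle M,X\rangle,$$
where $\|y\|^2-r=2+O(\tau)$.

*The valley.* All three terms of $\Psi$ are nonnegative on $\mathcal P$. They vanish at $X_i=rP_i/\langle C,P_i\rangle=P_i+O(\tau)$ for $i=1,2$.

Conversely, suppose $X\in\mathcal P$ and $\Psi(X)=O(\tau)$. Let $P'$ be a rank-$r$ projector whose range contains that of $X$, and let $t=\operatorname{tr}X/r$. The first term of $\Psi$ equals $\|X-tP'\|_F^2$. The second gives $t=1+O(\sqrt\tau)$, so $X\succeq P'/2$. The third then gives $\langle P_{G^\perp},P'\rangle=O(\tau)$. Hence $X$ is within $O(\sqrt\tau)$ of $\mathcal G$.

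*The trap.* Let $X$ minimize $f$ on $\mathcal K=\{X\in\mathcal P:\|X-P_1\|_F\le2a\}$. Comparison with $X_1$ gives $\Psi(X)=O(d)$ and $g(X)\le g(X_1)$. So $X$ is within $O(\sqrt\tau)$ of some $P\in\mathcal G$ with $g(P)\le g(P_1)+O(\sqrt\tau)$.

For small $\tau$, the first line of (4) forces $\|P-P_1\|_F<a$, so $X$ is interior to $\mathcal K$. The second line gives $f(X)\ge f(X_2)+c_0d/2$. Since $f(X_2)\le3$, the set $\mathcal K$ is a trap of depth $c_0d/7$. ∎

*Proof of Theorem 3.2.* The upper bound follows from Lemma 4.1, because $\big(\frac{1+\eta}{1-3\eta}\big)^2\le1+15\eta$ for $\eta\le1/10$.

For the lower bound we maintain a decomposition $Q=Q_{I,C}+\Delta$ with $\|C-I\|_2\le\tau$ and $d=\|\Delta\|\le\tau$. We start from $C=I$ and $d=\delta_{2r}$.

If $\omega(\Delta)\le\epsilon d$, take $H,H'$ from Lemma 4.2 and set $B=I+H/2$ and $C'=C+H/2+rH'/2$. Direct expansion gives $\|Q_{B,C'}-Q_{I,C}-L_{H,H'}\|=O(\tau d)$, so
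$$\|Q-Q_{B,C'}\|=O\big((\epsilon+\tau)d\big),$$
with constants independent of $\epsilon$. Apply the congruence by $B^{-1/2}$ to restore $B=I$. This multiplies the error by $1+O(d)$, and altogether $C$ moves by $O(d)$.

Fix $\epsilon$, and then $\tau$, so small that each step at least halves $d$ and Lemma 4.4 applies. The total movement of $C$ is $O(\delta_{2r})$, which is at most $\tau$ if $c_r$ is small. At every stage $\eta\le2d$, since $Q_{I,C}\ge\frac12\|\cdot\|_F^2$ on matrices of rank at most $2r$.

If the process never stops, then $\eta=0$. Otherwise Lemma 4.4 gives $\rho\ge cd\ge c\eta/2$. ∎

*Proof of Theorem 3.1.* First let $r=2$ and $m\le n^2/8$, and run the same process with $\tau\le1/10$. We bound $d$ from below by the counting argument behind the Welch bound.

View $\Delta$ as an operator on $\mathbb S^n$. At every stage $\mathrm{Id}+\Delta$ has rank at most $m+2$. The products $e_ie_j$ of standard basis vectors form a Parseval frame of $\mathbb S^n$. Summing over this frame shows that $\mathrm{Id}+\Delta$ has trace at least $(1-d)N$ and, by (3), that $\Delta$ has Hilbert–Schmidt norm at most $n^{3/2}d$. Hence
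$$(1-d)N\le\sqrt{m+2}\,\big(\sqrt N+n^{3/2}d\big).$$
As $m+2\le N/2$, this gives $d\ge\frac1{20}\sqrt{n/m}$. So the process stops, with a trap of depth at least a constant times $\sqrt{n/m}$.

For general $r$ we use a quotient construction. If $Q$ is positive definite on $T_E$, define
$$\hat Z=\operatorname*{argmin}_{X\in Z+T_E}Q(X),\qquad Q_E(Z)=Q(\hat Z). \tag{5}$$
The matrix $\hat Z$ is linear in $Z$ and $Q$-orthogonal to $T_E$.

Let $X_0\succeq0$ have rank $r-2$ and range $E$, and put $\mathcal A_E(Z)=\mathcal A(\hat Z)$ for $Z\in\mathbb S(E^\perp)$. If $\operatorname{rank}Z\le4$, then $\operatorname{rank}\hat Z\le2r$, $\|\hat Z\|_F\ge\|Z\|_F$ and $Q(\hat Z)\le Q(Z)$. Hence $\delta_4(\mathcal A_E)\le\delta_{2r}(\mathcal A)$. Since $\dim E^\perp\ge n/2$, the rank-two case gives $Z^*\succeq0$ of rank $4$ and a trap $\mathcal K$ for $\mathcal A_E$ of depth $c\sqrt{n/m}$.

For $\Xi\in T_E$ and large $t$, let $\Gamma_t(Z,\Xi)$ be the matrix that agrees with $tX_0+\hat Z+\Xi$ outside the $E^\perp$ block and has Schur complement $Z$. On bounded sets, $\Gamma_t$ is a chart of $\mathbb S^n$ and equals $tX_0+\hat Z+\Xi+O(1/t)$. It is p.s.d. of rank $r-2+k$ exactly when $Z$ is p.s.d. of rank $k$. With $X^*=\Gamma_t(Z^*,0)$ and $y=\mathcal A(X^*)$,
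$$f(\Gamma_t(Z,\Xi))\to\|\mathcal A_E(Z-Z^*)\|^2+Q(\Xi)\qquad(t\to\infty)$$
uniformly on bounded sets. So for large $t$, the image of $\mathcal K\times\{\|\Xi\|_F\le1\}$ is a trap of the same depth. Traps are preserved by scaling, and $X^*/t\to X_0$. ∎

## 5 Necessity of the Assumptions

*Example 1.* Some identifiability assumption is needed. Let $\mathcal A(X)$ be the diagonal of $X$. The map from $U$ to its squared row norms is open onto the nonnegative orthant, and $f$ is convex in these norms. So $\rho=0$ with only $m=n$ measurements.

*Example 2.* The bound $m\ge N-1$ is attained. Projection onto the traceless matrices has $Q=Q_{I,C}$ with $C=\sqrt{1-r/n}\,I$.

*Example 3.* The family really depends on $r$. Take $C$ close to $I$ but not a multiple of $I$. Then $Q_{I,C}$ is positive definite, and it comes from an operator with arbitrarily small RIP constants and no spurious local minima at rank $r$. At every other rank $r'\in[2,n-2]$, this operator has spurious local minima for some data.

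Otherwise, by Theorem 3.3, $Q_{I,C}$ would also be a trace ratio form for rank $r'$, with parameters $B',C'$. Then $\operatorname{tr}(B'XB'X)-\|X\|_F^2$ has at most two eigenvalues of each sign. These eigenvalues are $\lambda_i(B')\lambda_j(B')-1$ for $i\le j$, which forces $B'=I$ as $n\ge4$. So $\langle C,X\rangle^2/r-\langle C',X\rangle^2/r'$ is a nonzero multiple of $(\operatorname{tr}X)^2$. Factoring it shows that $C$ is a multiple of $I$, a contradiction.

## 6 Conclusion

The local minima anticipated in [1] for inexact data occur for every compressive RIP operator when $r\ge2$. Their worst suboptimality is the distance to the trace ratio family, up to constants, and for fixed rank no design with a small RIP constant improves on the Gaussian rate.

Our bounds concern worst-case data, and the constants in the lower bounds come from compactness. We leave open the dependence of the optimal gap on $r$, which lies between $\sqrt{n/m}$ and $\sqrt{nr/m}$.

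## A Proof for the Exact Case

If $Q=Q_{B,C}$, Lemma 4.1 with $\eta=0$ gives the first alternative of Theorem 3.3 and excludes the second. We now assume that the second alternative fails, and prove that $Q=Q_{B,C}$.

By assumption, the data without spurious local minima are dense in an open set $\Omega$ containing some $\mathcal A(X^*)$ with $X^*\succeq0$ of rank less than $r$. By scaling we may take $\Omega$ to be a cone. Call an $(r-1)$-dimensional subspace $E$ *good* if it has a basis $(e_i)$ with $\mathcal A(\sum e_i^2)\in\Omega$. The good subspaces form a nonempty open set.

Let $\mathcal L$ be the range of $\mathcal A^*$. The hypothesis on $\ker\mathcal A$ gives an interpolation property.

**(I)** On a subspace of matrices of rank at most $2r+4$, every linear functional is $\langle S,\cdot\rangle$ for some $S\in\mathcal L$. In particular, if $\dim G\le r+1$ and $w,w'\notin G$, some $S\in\mathcal L$ has $SG=0$ and $w^\top Sw'\ne0$.

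### A.1 Third order optimality

**Lemma A.1.** *Let $U$ have rank $r$, let $S=\mathcal A^*s$ satisfy $SU=0$, and suppose $y=\mathcal A(UU^\top)+2s\in\Omega$. Put $\xi_W=\frac12(UW^\top+WU^\top)$ and $h(W)=Q(\xi_W)-\langle S,WW^\top\rangle$. If $h\ge0$ everywhere and $h(W)=0$, then $Q(\xi_W,WW^\top)=0$.*

*Proof.* We have
$$f(U+tW)-f(U)=4t^2h(W)+4t^3Q(\xi_W,WW^\top)+O(t^4).$$
If the cubic coefficient is nonzero, some $U'$ has $f(U')<f(U)$. Replace $s$ by $(1-\gamma)s$ with $\gamma>0$ small. The strict inequality persists, and now $h(W')\ge\gamma Q(\xi_{W'})$ for all $W'$.

So $U$ is a nondegenerate minimum on a slice transverse to its orbit under the orthogonal group. Such a minimum persists for all nearby data, and by invariance it is a local minimum of (1). This gives an open subset of $\Omega$ with spurious local minima, a contradiction. ∎

Fix $E$ of dimension $r-1$, and recall (5). Call $(u,v,S)$ *marginal* if $u,v\in E^\perp$ are nonzero, $S\in\mathcal L$ vanishes on $F=E+\mathbb Ru$, and the form $w\mapsto Q_E(uw)-w^\top Sw$ on $E^\perp$ is p.s.d. with kernel $\mathbb Rv$. In that case
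$$w^\top Sv=Q_E(uv,uw)\quad\text{for all }w, \tag{6}$$
and in particular $Q_E(uv,u^2)=0$.

**Lemma A.2.** *Every nonzero $u\in E^\perp$ occurs in a marginal triple. The pairs $(u,v)$ that occur form an open subset of $\{Q_E(uv,u^2)=0\}$.*

*Proof.* Consider the $S\in\mathcal L$ with $SF=0$ whose top eigenvalue, relative to the positive definite form $w\mapsto Q_E(uw)$, is positive. They exist by (I). Choose one for which this eigenvalue has least multiplicity.

If there were two orthogonal top eigenvectors $w,w'$, then (I) would give $S'$ with $S'F=0$ and $w^\top S'w'\ne0$. A small multiple of $S'$ would split the eigenvalue. So the eigenvalue is simple, and scaling it to $1$ gives a marginal triple.

Now take a nearby pair $(u',v')$ with $Q_E(u'v',u'^2)=0$. This equation makes the conditions $S'E=0$, $S'u'=0$ and (6) consistent with symmetry. They prescribe a functional on $T_{E+\operatorname{span}(u',v')}$ that varies continuously with the pair. By (I) they have a solution $S'\in\mathcal L$ close to $S$. The resulting form has $v'$ in its kernel, and its other eigenvalues remain positive. ∎

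**Lemma A.3.** *Every subspace $E$ of dimension $r-1$ has the following properties.*

**(A)** *$Q_E(u^2)=b_E(u)^2$ for a positive definite quadratic form $b_E$ on $\mathbb R^n/E$.*

**(B)** *If $b_E(u,v)=0$, the range of $\widehat{uv}$ lies in $E+\operatorname{span}(u,v)$.*

*Proof.* First let $E$ be good, with basis $(e_i)$ as above, and let $(u,v,S)$ be marginal. Write each $\xi\in T_F$ as $u\tilde v+\sum e_iz_i$, with $\tilde v\in E^\perp$ and the $z_i$ linear in $\xi$. For $\epsilon\in\mathbb R^{r-1}$, consider the eigenvalues of the form
$$\xi\mapsto\tilde v^\top S\tilde v+\sum\epsilon_i\,z_i^\top Sz_i$$
relative to $Q$ on $T_F$. At $\epsilon=0$ the top eigenvalue is $1$. It is simple, with eigenvector $\widehat{uv}$. So it continues to an analytic eigenpair $(\lambda,\xi)$ near $\epsilon=0$.

Suppose the $\epsilon_i$ are small and positive, with ratios near $1$. Then Lemma A.1 applies to $S/\lambda$, with $U=[u,(e_i/\sqrt{\epsilon_i})_i]$ and $W=[\tilde v,(\sqrt{\epsilon_i}z_i)_i]$, because $\epsilon_1y$ is close to $\mathcal A(\sum e_i^2)$. It gives
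$$Q(\xi,\tilde v^2)+\sum\epsilon_i\,Q(\xi,z_i^2)=0. \tag{7}$$
By analyticity, (7) holds for all $\epsilon$ near $0$.

*Property (A).* At $\epsilon=0$, (7) reads $Q_E(uv,v^2)=0$. For fixed $u$ this is polynomial in $v$, so by Lemma A.2 it holds on the whole hyperplane $Q_E(uv,u^2)=0$. For such $v$, the quartic $Q_E((u+tv)^2)$ is even in $t$. Thus $b(u)=\sqrt{Q_E(u^2)}$ satisfies $\nabla^3b(u)[v,v,v]=0$.

Homogeneity gives $\nabla^3b(u)[u,\cdot,\cdot]=0$. Hence $\nabla^3b=0$ on the connected set $E^\perp\setminus\{0\}$, which proves (A). Differentiating (A) gives
$$Q_E(u^2,uw)=b(u)\,b(u,w). \tag{8}$$

*Property (B).* For $Z\in\mathbb S(E^\perp)$ write $\hat Z=Z+\sum e_j\zeta_j(Z)$, with each $\zeta_j$ linear. Let only $\epsilon_i$ be nonzero. The eigenvector equation gives
$$Q(\xi,u^2)=0,\qquad\lambda\, Q\Big(\xi,\sum e_jw_j\Big)=\epsilon_i\,z_i^\top Sw_i\quad\text{for all }(w_j).$$
Take $Z=b(u)\tilde v^2-b(\tilde v)u^2$. By (8),
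$$0=Q_E(u\tilde v,Z)=Q(\xi,\hat Z)=b(u)\,Q(\xi,\tilde v^2)+\frac{\epsilon_i}\lambda z_i^\top S\zeta_i(Z).$$
Substitute (7), divide by $\epsilon_i$, and let $\epsilon_i\to0$. We obtain
$$\zeta_i(uv)^\top S\,\zeta_i\big(b(u)v^2-b(v)u^2\big)=b(u)\,Q_E\big(uv,\zeta_i(uv)^2\big).$$

The right side does not involve $S$. The triple stays marginal if we add to $S$ any small $S'\in\mathcal L$ vanishing on $G=E+\operatorname{span}(u,v)$. By (I), one of the two vectors on the left therefore lies in $G$.

The $b$-orthonormal pairs in $E^\perp$ form a connected analytic manifold, since $\dim E^\perp\ge3$. On an open subset of it, the product of the squared distances of $\zeta_i(uv)$ and $\zeta_i(v^2-u^2)$ from $G$ vanishes. So one factor vanishes identically. Rotating $(u,v)$ by $45^\circ$ exchanges the factors up to scale. Hence $\zeta_i(uv)\in G$ for every such pair and every $i$, which is (B).

*All subspaces.* Property (A) is the analytic identity $\nabla^3_u\sqrt{Q_E(u^2)}=0$ on the connected manifold $\{(E,u):u\notin E\}$. Given (A), property (B) is an analytic identity on the connected bundle of $b_E$-orthonormal pairs. Both therefore extend from the good subspaces to all $E$. ∎

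### A.2 Recovering the form

From here on we use only (A), (B), and the fact that $Q$ is p.s.d. and positive on nonzero matrices of rank at most $2r$.

Call $Z$ *balanced* for $E$ if $\langle b_E,Z\rangle=0$. On any complement of $E$, the balanced matrices are spanned by the products $uv$ with $b_E(u,v)=0$. We will show that, after a congruence, the following holds.

**(C)** $\hat Z=Z+(\operatorname{tr}Z)P_E$ for every $E$ of dimension $r-1$ and every balanced $Z\in\mathbb S(E^\perp)$.

**Lemma A.4.** *Properties (A) and (C) imply $Q=\mu q+\langle C_0,\cdot\rangle^2$ for some $\mu>0$ and $C_0\in\mathbb S^n$.*

*Proof.* By (C) there is $\Xi_E\in T_E$ such that $Z+(\operatorname{tr}Z)P_E=\hat Z+\langle b_E,Z\rangle\Xi_E$ on all of $\mathbb S(E^\perp)$. Take $Z=u^2$ with $u$ a unit vector, and let $F=E+\mathbb Ru$. Then
$$Q(P_F)=b_E(u)^2\,(1+Q(\Xi_E)),\qquad Q(P_F,X)=b_E(u)\,Q(\Xi_E,X)\quad(X\in T_E).$$
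Put $C_F=\mathcal Q(P_F)/\sqrt{Q(P_F)}$. These formulas show that for $e\in E$, the vector $C_Fe$ does not depend on $F\supset E$.

Any two $r$-dimensional subspaces containing $e$ are joined by a chain whose consecutive members share such an $E\ni e$. So $C_0e:=C_Fe$ is independent of $F\ni e$. The map $C_0$ is linear and symmetric, because any two vectors lie in a common $F$.

Let $Q'=Q-\langle C_0,\cdot\rangle^2$, with operator $\mathcal Q'$. Since $\langle C_0,P_F\rangle=\sqrt{Q(P_F)}$, we have
$$\mathcal Q'(P_F)P_F=0\quad\text{for every $F$ of dimension $r$.}$$
Let $u,v$ be orthonormal, and let $E\perp u,v$. Subtracting this identity for the two subspaces $F=E+\mathbb R(u\pm v)$ gives $\mathcal Q'(uv)E=0$. So $\mathcal Q'(uv)$ is supported on $\operatorname{span}(u,v)$. For $F=E+\mathbb Ru$ we get $0=Q'(P_F,uv)=u^\top\mathcal Q'(uv)u$, and similarly for $v$.

Thus $uv$ is an eigenvector of $\mathcal Q'$. By continuity its eigenvalue $\mu$ does not depend on the pair. These products span the traceless matrices, and $Q'(P_F)=0$, so $Q'=\mu q$.

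Finally, with $F=E+\mathbb Ru$, choose $\lambda$ so that $uv+\lambda P_F\perp C_0$. Then $0<Q(uv+\lambda P_F)=\mu/2$. ∎

**Lemma A.5.** *If $r=2$, then (A) and (B) imply (C) after a congruence.*

*Proof.* *Step 1: a complement for each line.* Let $E=\mathbb Re$, and let $V$ be a complement, so that $\dim V\ge3$. For $Z\in\mathbb S(V)$ write $\hat Z\in Z+e\,\zeta(Z)+\mathbb Re^2$ with $\zeta(Z)\in V$.

If $x$ is a complex null vector of $b=b_E$, then (B) gives $x\wedge\bar x\wedge\zeta(x^2)=0$. A holomorphic function of $(s,s')$ that vanishes for $s'=\bar s$ vanishes identically. Using local coordinates on the null cone, we may therefore replace $\bar x$ by any null vector near it. These vectors span the complexification of $V$, so $x\wedge\zeta(x^2)=0$.

As $b$ is irreducible, $u\wedge\zeta(u^2)=b(u)\chi(u)$ for a linear map $\chi$ with $u\wedge\chi(u)=0$. Exactness of the Koszul complex gives first $\chi(u)=u\wedge c$, and then $\zeta(u^2)=b(u)c+\ell(u)u$, for a vector $c$ and a linear functional $\ell$. The complement $e^\flat=\{w+\frac12\ell(w)e:w\in V\}$ therefore satisfies
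$$\hat Z\in Z+\mathbb Re^2\quad\text{for all balanced }Z\in\mathbb S(e^\flat).$$

*Step 2: these are orthogonal complements.* Fix a plane $F$ and a vector $w\notin F$. For $a\in F$, let $aw+\Lambda(a)$ minimize $Q$ on $aw+\mathbb S(F)$. Then $\Lambda$ is linear, and $\beta(a)=Q(aw+\Lambda(a))$ is positive definite on $F$.

Given a nonzero $e\in F$, let $u$ span $F\cap e^\flat$. Choose $v\in e^\flat$ with $v-w\in F$ and $b_{\mathbb Re}(u,v)=0$. The matrix $\widehat{uv}=uv+\kappa e^2$ is $Q$-orthogonal to $T_{\mathbb Re}$, and by (8) also to $u^2$. It is thus orthogonal to $\mathbb S(F)$ and to $ew$. Hence
$$uv+\kappa e^2=uw+\Lambda(u),\qquad\beta(u,e)=0. \tag{9}$$

So $F\cap e^\flat$ is the line $\beta$-orthogonal to $e$, and the relation $u\in e^\flat$ is symmetric. For a subspace $M$ put $M^\flat=\bigcap_{0\ne e\in M}e^\flat$. By symmetry it suffices to intersect over a basis of $M$. Also $M\cap M^\flat=0$, so $\dim M^\flat=n-\dim M$ and $M^{\flat\flat}=M$.

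The Birkhoff–von Neumann theorem [14] states that for $n\ge3$, an inclusion-reversing involution of the subspaces of $\mathbb R^n$ with $M\cap M^\flat=0$ is the orthogonal complement for some inner product. We make that inner product the standard one.

*Step 3: the coefficient.* In (9), take $(u,e)$ orthonormal and $w\perp F$. Then $v=w+\lambda u$ and $\Lambda(u)=\lambda u^2+\kappa e^2$. So every $u=(x_1,x_2)\in F$ is an eigenvector of $\Lambda(u)$.

If the traceless part of $\Lambda(u)$ has first row $(p,p')$, this says $2x_1x_2\,p=(x_1^2-x_2^2)\,p'$. Since $p$ and $p'$ are linear in $u$, both vanish. Thus $\kappa=\lambda=\operatorname{tr}(uv)$. Every balanced product in $\mathbb S(e^\perp)$ arises in this way, which proves (C). ∎

*Proof of Theorem 3.3.* By Lemma A.4, it remains to prove (C) for general $r$.

Let $K$ have dimension $r-2$. For $E\supset K$ we have $(Q_K)_{E/K}=Q_E$, and the minimizers in (5) project to minimizers. So $Q_K$ satisfies (A) and (B) with rank $2$ on $\mathbb R^n/K$, whose dimension is at least $4$. Lemma A.5 gives an inner product $\gamma_K$ on $\mathbb R^n/K$ for which $Q_K$ satisfies (C). Let $\gamma_K^*$ be the dual inner product on the annihilator $K^\circ$.

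Suppose $K\subset E\subset F=E+\mathbb Ru$. The form $w\mapsto\min_\lambda Q_E(u(w+\lambda u))$ on $\mathbb R^n/F$ does not involve $K$. We compute it in $\gamma_K$-orthonormal coordinates, with $u\perp E$ a unit vector and $w\perp F$. By (8) the minimizing product is balanced. By (C) and Lemma A.4, the value is then
$$\min_\lambda Q_K(uw+\lambda P_{F/K})=\tfrac\mu2\|w\|^2.$$
So, up to scale, the restriction of $\gamma_K^*$ to $F^\circ$ is the same for all $K\subset E$.

Since $n-r\ge2$, every plane in $E^\circ$ lies in some such $F^\circ$. Any two spaces $K^\circ$ containing a given plane are joined by a chain of such spaces containing it, in which consecutive members meet in some $E^\circ$. Hence on each plane of covectors, all the forms $\gamma_K^*$ defined there are proportional.

Fix a covector $\phi_0\ne0$, and set $\gamma^*(\phi)=\gamma_K^*(\phi)/\gamma_K^*(\phi_0)$ for any $K^\circ$ containing $\phi_0$ and $\phi$. This is well defined. As $\dim K^\circ\ge4$, it is quadratic on the span of any three covectors, so it is a positive definite quadratic form. It is proportional to each $\gamma_K^*$ on every plane of $K^\circ$, and hence on all of $K^\circ$.

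Make $\gamma^*$ the standard form. Let $Z\in\mathbb S(E^\perp)$ be balanced, let $e\in E$ be a unit vector, and take $K=E\cap e^\perp$. Property (C) for $Q_K$ says that the compression of $\hat Z$ to $K^\perp$ is $Z+(\operatorname{tr}Z)e^2$. Since $e$ is arbitrary, $\hat Z=Z+(\operatorname{tr}Z)P_E$. ∎

## B Supporting Lemmas

*Proof of Lemma 4.2.* Let $P$ project onto the first four standard basis vectors $e_1,\dots,e_4$. To a form $\Delta$ associate two quadratic forms on $\mathbb R^n$,
$$\alpha(a)=\sum_{i\le4}\Delta(ae_i),\qquad\beta(a)=\Delta(a^2,P).$$
For $\Delta=L_{H,H'}$, with $t=\langle H,P\rangle$ and $t'=\langle H',P\rangle$, they are
$$\begin{aligned}\alpha(a)&=a^\top Ha+a^\top(\tfrac12H+H')Pa+\tfrac t4\|a\|^2,\\ \beta(a)&=2a^\top H'a+a^\top HPa+\tfrac{t'}2\|a\|^2 .\end{aligned}$$
Suppose both vanish. Summing over $a=e_1,\dots,e_4$ gives $\frac52t+t'=t+4t'=0$, so $t=t'=0$. Each block relative to $P$ then satisfies $(1+\frac s2)H+sH'=sH+2H'=0$ for some $s\in\{0,\frac12,1\}$. Hence $H=H'=0$.

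The map $(H,H')\mapsto(\alpha,\beta)$ is therefore bijective. Given $\Delta$, choose $H,H'$ so that $\Delta'=\Delta-L_{H,H'}$ has $\alpha=\beta=0$.

We claim that in dimensions $4$, $5$ and $6$, the seminorm $\omega$ vanishes exactly on the forms $L_{H,H'}$. It clearly vanishes on them. Under the orthogonal group, the quadratic forms on symmetric matrices split into symmetric 4-tensors and algebraic curvature tensors. These two spaces decompose as
$$\mathcal H_4\oplus\mathcal H_2\oplus\mathcal H_0\qquad\text{and}\qquad\mathcal W\oplus\mathcal H_2\oplus\mathcal H_0 .$$
Here the $\mathcal H_j$ are the spherical harmonics and $\mathcal W$ is the space of Weyl tensors [15, Theorem 1.114]. The four representations are irreducible and have distinct dimensions.

Since $(H,H')\mapsto L_{H,H'}$ is injective and equivariant, its image consists of both copies of $\mathcal H_2\oplus\mathcal H_0$. The kernel of $\omega$ is invariant. If it were larger, it would contain all symmetric 4-tensors or all curvature tensors. The forms $X_{12}X_{34}+X_{13}X_{24}+X_{14}X_{23}$ and $X_{12}X_{34}-X_{13}X_{24}$ rule out these two possibilities, which proves the claim.

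In these dimensions, $\omega$ is thus a norm on the forms with $\alpha=\beta=0$. For unit vectors $a,b\in\mathbb R^n$, restrict $\Delta'$ to $\operatorname{span}(e_1,\dots,e_4,a,b)$. Equivalence of norms gives $|\Delta'(a^2,b^2)|=O(\omega(\Delta))$, with a constant independent of $n$. Hence $\|\Delta'\|=O(\omega(\Delta))$.

By (3), $\omega(\Delta)\le\|\Delta\|$, so $\|L_{H,H'}\|=O(\|\Delta\|)$. Injectivity of $L$ on each four-dimensional subspace now bounds $\|H\|_2$ and $\|H'\|_2$. ∎

*Proof of Lemma 4.3.* Call a function of $\theta$ *affine* if it equals $c_0+c_1\cos2\theta+c_2\sin2\theta$. We first observe that a smooth $\pi$-periodic function $\psi$ that is not affine acquires a nondegenerate, non-global local minimum after adding a suitable affine function.

To see this, choose $\theta_0$ with $\psi'''+4\psi'\ne0$ there, and subtract the affine function that matches $\psi$ to second order at $\theta_0$. The difference has nonzero third derivative, so it takes negative values. Now add a small positive multiple of $1-\cos2(\theta-\theta_0)$.

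Choose an orthonormal basis $u,v,e_0,\dots,e_{r-1}$ with $\Delta(uv,e_0e_1)\ne0$. Put $u_\theta=u\cos\theta+v\sin\theta$ and $v_\theta=u_{\theta+\pi/2}$. For weights $\nu_0,\dots,\nu_{r-1}>0$, let
$$P_\theta=u_\theta^2+\sum_{i\ge1}e_i^2,\qquad J=\nu_0e_0^2-\sum_{i\ge1}\nu_ie_i^2 .$$
The functions $\langle D,P_\theta\rangle$ are exactly the affine ones.

Among rank-$r$ projectors, $\langle J,P\rangle$ is minimized exactly on the circle $\{P_\theta\}$. The normal directions to this circle are $2u_\theta e_0$, $2e_iv_\theta$ and $2e_ie_0$ for $i\ge1$. In these directions the quadratic part of $\langle J,P\rangle$ is diagonal, with coefficients $\lambda_j$ equal to $\nu_0$, $\nu_i$ and $\nu_0+\nu_i$ respectively.

For a smooth function $g$ and large $t$, minimize $g+t\langle J,\cdot\rangle$ over a small normal disc at $P_\theta$. By the implicit function theorem, the minimum value is
$$\text{const}+g(P_\theta)-\frac1{4t}\sum_j\frac{z_j(\theta)^2}{\lambda_j}+O(t^{-2})\quad\text{in }C^2, \tag{10}$$
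where the $z_j$ are the derivatives of $g$ in the normal directions. A nondegenerate, non-global local minimum of (10) gives a strict, non-global local minimum among projectors.

If $\Delta(P_\theta)$ is not affine, apply the opening observation to it and take $t$ large.

Otherwise choose $g=\Delta-2\langle D_0,\cdot\rangle$ to be constant on the circle. Its derivative in the direction $2e_1e_0$ is affine, and the coefficient of $\sin2\theta$ is $4\Delta(uv,e_0e_1)\ne0$. The square of this derivative is therefore not affine. The $1/\lambda_j$ are linearly independent functions of the weights, so for some weights $\sum_jz_j^2/\lambda_j$ is not affine. Apply the opening observation to the $1/t$ term of (10), adding a linear term of size $1/t$, and take $t$ large. ∎
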